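# Two Player LQR State Feedback With Occasionally Late Packets: How Much Can Nonlinear Control Gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players control two coupled linear plants with nonsingular Gaussian noise, and exchange their states over a link with random, acknowledged delay. Linear control is known to be optimal if this delay never exceeds the propagation delay between the plants. We allow it to do so with conditional probability at most $\epsilon$ per step. For every stabilizable and detectable plant and small $\epsilon$, the average cost that nonlinear control can save is at most $\exp(-c\log^{3/2}(1/\epsilon))$, which vanishes faster than any power of $\epsilon$. If the effective delays in the two directions differ by a bounded amount, the saving is at most $\exp(-c\log^{2}(1/\epsilon))$. An explicit plant shows that this second bound is sharp up to the constant $c$.

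## 1. Introduction

Decentralized LQG control is tractable when information travels between the controllers at least as fast as their actions travel through the plant. The information structure is then partially nested, and linear policies are optimal (Ho and Chu, 1972). Explicit state feedback solutions for fixed delays were given by Lamperski and Doyle (2012) and by Lamperski and Lessard (2015). Matni, Lamperski and Doyle (2014) treated two players whose link has a random delay. They kept partial nestedness by requiring that this delay never exceed the propagation delay $D$ between the plants. Recent work on the joint design of communication and control also imposes conditions that preserve nestedness (You and Zhang, 2026).

Without nestedness, a player can signal through the plant. Nonlinear policies may then be better (Witsenhausen, 1968), even by an unbounded factor (Mitter and Sahai, 1999; Park and Sahai, 2013). Linear policies remain optimal under special structure, as in Bansal and Başar (1987), Yüksel (2009), and Asghari and Nayyar (2016). The same holds in the packet drop model of Asghari, Ouyang and Nayyar (2016), where a lost packet is not replaced by a noisy observation through the plant.

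The closest results in spirit concern Witsenhausen's scalar two-stage problem. Wu and Verdú (2011) showed that affine policies are asymptotically optimal for weak signals, and Lu and Li (2026) characterize when they are exactly optimal.

A random delay offers a way to violate nestedness slightly that a fixed delay does not: packets can be late *rarely*. We ask how much nonlinear control can gain in the model of Matni et al. (2014) if each step is late with probability at most $\epsilon$. The coupling between the plants may be arbitrarily strong.

A few consecutive late packets are enough to open a signaling path, so one might expect a gain of the order of a fixed power of $\epsilon$. By analogy with the two-stage results, one might instead expect no gain at all below some threshold. We show that the first guess is wrong for every stabilizable and detectable plant with nonsingular noise, and that the second is wrong for some. When the two directions of the link have comparable effective delays, the worst-case gain is $\exp(-\Theta(\log^2(1/\epsilon)))$. We know of no earlier result on this gap beyond the case $\epsilon=0$.

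Section 2 sets up the problem. Section 3 introduces late and calm times and states the results. Section 4 proves them, and Section 5 lists what remains open. All lemmas are proved in the Appendix.

## 2. Problem Formulation

### 2.1 Notation

We write $x_{s:t}$ for $(x_s,\dots,x_t)$. When $i\in\{1,2\}$ denotes a player, $j$ denotes the other one. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $\|v\|_2=(\mathbb E|v|^2)^{1/2}$.

The word *plant* includes the cost weights and $D$. The letter $C\ge2$ denotes a constant that depends only on the plant and may change from line to line.

### 2.2 The two-player problem

For an integer $D\geq1$, the subsystems obey

$$x^i_{t+1}=A_{ii}x^i_t+A_{ij}x^j_{t-D+1}+B_iu^i_t+w^i_t, \tag{1}$$

with $x^i_t=0$ for $t\le0$. The noises $w^i_t\sim\mathcal N(0,W^i)$ are independent and $W^i\succ0$. After a change of local coordinates we take $W^i=I$. Stacking the last $D$ states of both subsystems gives

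$$x_{t+1}=Ax_t+Bu_t+Fw_t,\qquad F^\top x_t=(x^1_t,x^2_t).$$

At time $t$, player $i$ receives the states of subsystem $j$ up to time $t-d^j_t$, where $d^j_t\in\{0,1,\dots,\infty\}$. The *effective delay* and the information of player $i$ are

$$e^j_0=0,\qquad e^j_t=\min\{d^j_t,\;e^j_{t-1}+1\},\qquad \mathcal I^i_t=\big(x^i_{0:t},\,x^j_{0:t-e^j_t}\big).$$

As in Matni et al. (2014), acknowledgments make $e_t=(e^1_t,e^2_t)$ known to both players. Formally, both observe an increasing family of finite $\sigma$-fields $\mathcal D_t$, independent of the noise, to which $e_t$ is adapted. The basic case is $\mathcal D_t=\sigma(e_{0:t})$. An atom of $\mathcal D_t$ of positive probability is a *history*. We put $\mathcal F_t=\mathcal D_t\vee\sigma(w_{0:t-1})$.

A *policy* $\gamma$ specifies $u^i_t$, on each history, as a Borel function of $\mathcal I^i_t$. It is *linear* if all these functions are linear. The gains of a linear policy may therefore switch with the delays. The cost is

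$$J(\gamma)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).$$

Throughout, $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, and $(Q^{1/2},A)$ is detectable. We consider only square integrable inputs, since all others have infinite cost.

**Problem 2.1.** Let $J^\star$ and $J^{\rm lin}$ be the infima of $J$ over all policies and over linear policies. Bound $J^{\rm lin}-J^\star$ when the delay seldom exceeds $D$.

## 3. Main Result

### 3.1 Late and calm times

Let $\bar e_t=\max_i e^i_t$ and $c_t=t-\bar e_t$. Both players know the state up to time $c_t$, and $c_t$ is nondecreasing.

**Definition 3.1.** Time $t$ is *late* if $\bar e_t>D$, and *on time* otherwise. It is *calm* if no time in $(c_t,t]$ is late. The delay process is *$\epsilon$-late* if

$$\mathbb P(t\text{ is late}\mid\mathcal D_{t-1})\le\epsilon\qquad\text{for all }t\geq1. \tag{2}$$

It has *skew at most $\kappa$* if $|e^1_t-e^2_t|\le\kappa$ for all $t$.

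Independent delay pairs with $\mathbb P(\max_i d^i_t>D)\le\epsilon$ satisfy (2), but we assume neither independence nor stationarity. The skew is bounded if the delays are bounded. It is at most $D$ for a link that at each step is either down in both directions or delivers in both with delays at most $D$.

Time $0$ is calm, and so is the last of any $D$ consecutive on-time steps. At a calm time, $\bar e_t\le D$.

### 3.2 Loss of partial nestedness

Suppose that $A_{ij}B_j\ne0$ and $e^j_t\ge D+2$. Then $u^j_{t-D-1}$ affects $x^i_t$, although player $i$ does not know $\mathcal I^j_{t-D-1}$. The problem is then not partially nested, and what a player knows about the noise depends on the policy. The following structure survives. Two random vectors are called *equivalent* if each is a Borel function of the other.

**Lemma 3.1.** Fix a policy and a history at time $t$, and let $s=t-e^j_t$.

1. $\mathcal I^i_t$ is equivalent to $(w_{0:s-1},x^i_{0:t})$.
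2. If $e^j_t\le D$, then $\mathcal I^i_t$ is equivalent to $(w^i_{0:t-1},w^j_{0:s-1})$.

The equivalences are linear if the policy is linear before time $t$.

### 3.3 The gain from nonlinear control

Let $P$ be the stabilizing solution of the centralized Riccati equation, and set

$$\Psi=R+B^\top PB,\qquad K=-\Psi^{-1}B^\top PA,\qquad A_K=A+BK,\qquad z_t=u_t-Kx_t.$$

Define $V_T(\gamma)=\mathbb E\sum_{t<T}z_t^\top\Psi z_t$. Completing the square gives

$$\mathbb E\Big[\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T\Big]=T\operatorname{tr}(F^\top PF)+V_T(\gamma). \tag{3}$$

**Lemma 3.2.** For every policy, $J(\gamma)=\operatorname{tr}(F^\top PF)+\limsup_T V_T(\gamma)/T$.

**Theorem 3.1.**

(i) For every plant there are $c,\epsilon_0>0$ such that, for every $\epsilon$-late delay process with $0<\epsilon\le\epsilon_0$, the cost $J^{\rm lin}$ is finite and
$$J^{\rm lin}-J^\star\le\exp\big(-c\log^{3/2}(1/\epsilon)\big).$$

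(ii) If in addition the skew is at most $\kappa$, then, with $c$ and $\epsilon_0$ depending also on $\kappa$,
$$J^{\rm lin}-J^\star\le\exp\big(-c\log^{2}(1/\epsilon)\big).$$

(iii) There are a plant with $D=1$ and a constant $c'$ such that, for every small $\epsilon>0$, some i.i.d. $\epsilon$-late delay process of skew zero has
$$J^{\rm lin}-J^\star\ge\exp\big(-c'\log^{2}(1/\epsilon)\big).$$

The upper bounds rest on an exact statement whose threshold does not depend on the horizon.

**Theorem 3.2.** For every plant there is a constant $C_0$ with the following property. Consider an $\epsilon$-late process that, on $[0,T)$, has skew at most $\kappa$ and a calm time among every $L$ consecutive times. If $\epsilon\le C_0^{-L(1+\kappa)}$, then there is a linear policy $\gamma^*$ such that every policy $\gamma$ satisfies

$$V_T(\gamma)-V_T(\gamma^*)\ \ge\ \tfrac12\,\mathbb E\sum_{t<T}(z_t-z^*_t)^\top\Psi(z_t-z_t^*). \tag{4}$$

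If the hypotheses hold for all $T$ with the same $L$ and $\kappa$, then a linear policy attains $J^\star$.

**Remark 3.1.** The hypotheses on skew and calm times always hold with $L=\kappa=T$. On a fixed horizon, linear control is therefore exactly optimal for small $\epsilon$. Theorem 3.1(iii) shows that this fails on the infinite horizon.

**Remark 3.2.** The rate has a simple explanation. A player pays for a signal before knowing whether a packet will make it redundant, so the benefit is discounted by $\epsilon$. Signaling pays only after the uncertainty has grown to a power of $1/\epsilon$. This takes of order $\log(1/\epsilon)$ late steps, each of probability at most $\epsilon$.

**Remark 3.3.** Condition (2) cannot be replaced by a bound on the long-run frequency of late times, the kind of statistic used by Matni et al. (2014). Section 4.5 gives bursty links for which the gap is at least a constant times that frequency.

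## 4. Controller Derivation

### 4.1 Columns of a linear policy

Following Lamperski and Lessard (2015), we track each disturbance separately. Under a linear policy,

$$x_t=\sum_{k<t}X_{t,k}w_k,\qquad u_t=\sum_{k<t}U_{t,k}w_k,\qquad z_t=\sum_{k<t}Z_{t,k}w_k.$$

The coefficients are $\mathcal D_t$-measurable and satisfy

$$X_{k+1,k}=F,\qquad X_{t+1,k}=AX_{t,k}+BU_{t,k},\qquad Z_{t,k}=U_{t,k}-KX_{t,k}.$$

We call the coefficients of $w_k$ *column $k$*. The cost $V_T=\mathbb E\sum_{k<t<T}|\Psi^{1/2}Z_{t,k}|^2$ is a sum over columns.

Column $k$ is *live* at time $t$ if $c_t\le k<t$, and *settled* if $k<c_t$. At late times the information constraints couple the live columns, so we need a criterion for modifying them.

**Lemma 4.1.** A family of $\mathcal D_t$-measurable matrices $U_{t,k}$ comes from a linear policy if, at each time $t$ and on each history, one of the following holds.

(a) Time $t$ is on time, and for each $i$ the input $u^i_t$ does not depend on $w^j_k$ for $k\ge t-e^j_t$.

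(b) $U_{t,k}=0$ for all live $k$.

(c) The columns live at $t$ agree, up to time $t$, with those of some linear policy. That policy may be designed for other delays, provided they have the same value of $e_t$.

By (c), we may set $Z_{t,k}=0$ for all settled columns, which cannot increase the cost. A policy with this property is *clean*. All modifications below keep this property.

To *drop* a live column at time $t$ means to set $U_{r,k}=0$ for all $r\geq t$ at which it is still live. We will make some *initial* drops and then apply the following *cascade rule*: whenever the time is late and a dropped column is still live, drop all live columns. The rule ensures that at every late time either all or none of the live columns have been dropped. A *drop time* is a time at which an initial or cascade drop is made.

**Lemma 4.2.** Every drop time that is not initial is late and comes at most $D$ steps after the preceding drop time. If $\epsilon\|A\|^2\le1/2$, then a column $k$ dropped at time $t$ has expected cost at most $C|X_{t,k}|^2$ from then on, given $\mathcal D_t$.

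Dropping supplies comparison policies, and these bound the best linear policy even on very unlikely histories.

**Lemma 4.3.** Under the hypotheses of Theorem 3.2, with $C_0$ large enough, $V_T$ has a minimizer $\gamma^*$ among linear policies. It is clean, and on every history its live coefficients satisfy
$$|X_{t,k}|+|U_{t,k}|+|Z_{t,k}|\le C^L\qquad(t<T).$$

Under these hypotheses we also have $\bar e_t\le L+D$ for $t<T$.

### 4.2 Signaling as a shift of the noise

Fix $\gamma^*$ from Lemma 4.3. Write $x^*(\omega)$, $u^*(\omega)$ and $\mathcal I^{*i}_t(\omega)$ for the quantities it produces from a noise sequence $\omega$. On each history these are linear in $\omega$. For any other policy $\gamma$, driven by the same noise, let $\Delta_t=z_t-z^*_t$.

From here on, $M$ denotes a quantity of the form $C^{L(1+\kappa)}$, which may change from line to line. The next lemma says that a player learns no more under $\gamma$ than it would under $\gamma^*$ with shifted noise.

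**Lemma 4.4.** Fix a history at time $t<T$ and a player $i$, and let $s=t-e^j_t$. There are matrices $H_{r,q}$, $s\le q\le r<t$, of norm at most $M$ and equal to zero if $t$ is on time, with the following property. For any policy $\gamma$, put
$$h_r=\sum_{q=s}^rH_{r,q}\Delta_q\qquad(h_r=0\text{ for }r<s).$$
Then the information $\mathcal I^i_t$ under $\gamma$ is a Borel function of $\mathcal I^{*i}_t(w+h)$.

A small predictable shift reveals little about directions that were hidden before the shift. The next lemma combines two standard tools: Föllmer's entropy bound (see Lehec, 2013) and the Donsker–Varadhan inequality.

**Lemma 4.5.** Let $w=w_{0:t-1}$ be standard Gaussian, and let each $h_r$ be a square integrable function of $w_{0:r-1}$. Let $\Lambda$ and $\Pi$ be matrices with $\Lambda\Pi^\top=0$. If $v$ is a square integrable function of $\Pi(w+h)$, then
$$|\mathbb E\,v^\top\Lambda w|\le2\|\Lambda\|\,\|h\|_2\,\|v\|_2 .$$

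### 4.3 Finite horizon solution

We now prove (4). The constant $C_0$ is chosen last, so that $M\sqrt\epsilon$ is as small as required.

Let $h^{i,t}$ be the shift of Lemma 4.4, and define

$$v^i_t=u^i_t-u^{*i}_t(w+h^{i,t}).$$

By that lemma, $v^i_t$ is a function of $\mathcal I^{*i}_t(w+h^{i,t})$. Since $u_t-u^*_t(w)=\Delta_t+\sum_{q<t}KA_K^{t-1-q}B\Delta_q$, and the shift involves only live columns, we have

$$v_t=\Delta_t+\sum_{q<t}G_{t,q}\Delta_q,\qquad\|G_{t,q}\|\le C+M\mathbf 1_{\{t\text{ late}\}}. \tag{5}$$

The matrices $G_{t,q}$ are $\mathcal D_t$-measurable and do not depend on $\gamma$.

Fix $\alpha\in(0,1)$ larger than the spectral radius of $A_K$, and let $a_t=\sum_{q<t}\alpha^{t-q}|\Delta_q|$. Because $\alpha^{-(L+D)}\le C^L$,

$$|h^{i,t}|\le Ma_t\mathbf 1_{\{t\text{ late}\}},\qquad |v_t|\le|\Delta_t|+Ma_t,\qquad\sum_{t<T} a_t^2\le C\sum_{t<T}|\Delta_t|^2. \tag{6}$$

**Multipliers.** Define, backward in time,

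$$\ell_q=\Psi z^*_q-\sum_{q<t<T}\mathbb E\big[G_{t,q}^\top\ell_t\mid\mathcal F_q\big].$$

Expanding $V_T$ around $z^*$ and using (5) gives the exact identity

$$V_T(\gamma)-V_T(\gamma^*)=\mathbb E\sum_{t<T}\Delta_t^\top\Psi\Delta_t+2\sum_{t<T}\mathbb E\,\ell_t^\top v_t. \tag{7}$$

We can write $\ell_q=\sum_{k<q}\Lambda_{q,k}w_k$, where

$$\Lambda_{q,k}=\Psi Z_{q,k}-\sum_{q<t<T}\mathbb E[G_{t,q}^\top\Lambda_{t,k}\mid\mathcal D_q].$$

The policy $\gamma^*$ is clean and settled columns stay settled. Backward induction therefore shows that $\Lambda_{q,k}=0$ whenever $k$ is settled at $q$, so for each $k$ the recursion has at most $L+D$ nonzero steps. By (2) and (5), $\mathbb E[\|G_{t,q}\|\mid\mathcal D_q]\le C+\epsilon M\le C+1$. Together with Lemma 4.3, this gives $|\Lambda_{q,k}|\le C^L$ on every history.

**Orthogonality.** We claim that on every history, $\ell^i_t$ is uncorrelated with $\mathcal I^{*i}_t(w)$.

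Suppose first that the claim holds at time $t$. Apply Lemma 4.5 on each history and then the Cauchy–Schwarz inequality to get $|\mathbb E\,\ell_t^{i\top}v^i_t|\le C^L\|h^{i,t}\|_2\|v^i_t\|_2$. The variable $a_t$ is $\mathcal F_{t-1}$-measurable and the delays are independent of the noise. Hence (2) and (6) give $\|h^{i,t}\|_2\le M\sqrt\epsilon\,\|a_t\|_2$, and

$$|\mathbb E\,\ell_t^\top v_t|\le M\sqrt\epsilon\;\mathbb E\big(|\Delta_t|^2+a_t^2\big). \tag{8}$$

We now prove the claim by backward induction. Assume it at all times after $t$. On one history at time $t$, add $\lambda Y\mathcal I^i_t$ to $u^i_t$, where $Y$ is any matrix and $\lambda$ is a scalar. Keep all other feedback laws of $\gamma^*$. The result is a linear policy with $\Delta_q=0$ for $q<t$, with $v_t=\Delta_t$, and with $\|\Delta_q\|_2=O(\lambda)$ for all $q$.

By (8), the terms of (7) after time $t$ are $O(\lambda^2)$. The only first-order term is $2\lambda\,\mathbb E[\ell_t^{i\top}Y\mathcal I^{*i}_t(w)]$, with the expectation restricted to the chosen history. It must vanish, because $\gamma^*$ is optimal among linear policies. As $Y$ is arbitrary, the claim follows.

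Thus (8) holds for every $t$ and every policy. By (6), the last sum in (7) is at most $M\sqrt\epsilon\,\mathbb E\sum_t|\Delta_t|^2$ in absolute value. Since $\Psi\succ0$, inequality (4) follows for large $C_0$. ∎

### 4.4 Infinite horizon solution

We prove Theorem 3.1(i) and (ii), and the last sentence of Theorem 3.2. We first give the players enough extra information for (4) to apply, and then remove it by dropping columns.

**An easier problem.** Fix $L$. Call $t$ a *reset* if it is a perfect square, or if $t\ge L$ and none of $t-L+1,\dots,t$ is calm. In the second case, each of $\lfloor L/D\rfloor$ disjoint blocks of $D$ steps contains a late time. By (2), this has probability at most

$$\pi_L=(D\epsilon)^{\lfloor L/D\rfloor}.$$

Let $\tau_t$ be the last reset at or before $t$, and set $\hat e^j_t=\min\{e^j_t,t-\tau_t\}$, keeping the same $\mathcal D_t$. The process $\hat e$ is $\epsilon$-late. Resets and calm times of $e$ are calm for $\hat e$, so every $L$ consecutive times include a calm one. Its skew $\hat\kappa$ is at most that of $e$, and also at most $L+D$. Assume that

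$$\epsilon\le C_0^{-L(1+\hat\kappa)}. \tag{9}$$

Under $\hat e$, all columns are settled at square times. The cost of a clean policy on a block $[n^2,(n+1)^2)$ thus involves only the columns of that block. By Lemma 4.1(c), different blocks can be taken from different linear policies.

Take block $n$ from the minimizer for horizon $(n+1)^2$. The resulting linear policy $\hat\gamma$ minimizes the cost of each block and obeys the bounds of Lemma 4.3. By (4), it minimizes every $V_{n^2}$ over all policies for $\hat e$, and these include all policies for $e$. Since $V_T$ is nondecreasing and $(n+1)^2/n^2\to1$, Lemma 3.2 yields

$$\operatorname{tr}(F^\top PF)+\limsup_TV_T(\hat\gamma)/T\le J^\star. \tag{10}$$

**Removing the extra information.** The words live, settled and late now refer to $e$. Start from the columns of $\hat\gamma$, drop all live columns at each reset, and apply the cascade rule. A column that is live and undropped at time $t$ has $k\ge\tau_t$, so it is also live for $\hat e$. We check the conditions of Lemma 4.1.

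- Suppose $t$ is on time. By Lemma 3.1, the input $u^i_t$ of $\hat\gamma$ uses $w^j_k$ only if $k<\max\{t-e^j_t,\tau_t\}$. Live columns with $k<\tau_t$ have been dropped, so (a) holds.
- Suppose $t$ is late and all live columns have been dropped. Then (b) holds.
- Suppose $t$ is late and no live column has been dropped. Then $c_t\ge\tau_t$, so $\hat e_t=e_t$ and (c) holds.

We have therefore built a linear policy for the true delays.

A column first dropped at time $t$ either has $k=t-1$, or was live for $\hat e$ at time $t-1$. There are at most $L+D+1$ such columns, and each has $|X_{t,k}|\le C^L$. By Lemma 4.2, each drop time adds at most $C^L$ to the expected cost.

Let $N_T$ be the expected number of drop times before $T$. Each drop time that is not a reset is late and follows the preceding one within $D$ steps. By (2),

$$N_T\le\sqrt T+1+\pi_LT+D\epsilon N_T.$$

For $D\epsilon\le1/2$, this and (10) show that $J^{\rm lin}$ is finite and

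$$J^{\rm lin}-J^\star\le C^L(D\epsilon)^{\lfloor L/D\rfloor}. \tag{11}$$

When $L\geq2D$ and $\epsilon$ is small, the right side is at most $\epsilon^{L/(4D)}$.

If the skew is at most $\kappa$, condition (9) allows $L=\lfloor\log(1/\epsilon)/((1+\kappa)\log C_0)\rfloor$, which proves (ii). In general $\hat\kappa\le L+D$, so (9) allows $L$ of order $\log^{1/2}(1/\epsilon)$, which proves (i).

Finally, if the hypotheses of Theorem 3.2 hold for all $T$, the only resets are the squares. Then $N_T=O(\sqrt T)$, and the constructed policy attains $J^\star$. ∎

### 4.5 A plant that attains the bound

We prove Theorem 3.1(iii). The example uses the classical inefficiency of linear coding when a source has more dimensions than the channel (Shannon, 1949).

Let $\vartheta\sim\mathcal N(0,I_2)$ and $n\sim\mathcal N(0,2)$ be independent. Choose bounded Borel maps $f:\mathbb R^2\to\mathbb R$ and $g:\mathbb R\to\mathbb R^2$ with

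$$\mathbb E|\vartheta-g(f(\vartheta)+n)|^2\le\tfrac18,\qquad\beta:=4\,\mathbb Ef(\vartheta)^2\geq1.$$

For instance, quantize $\vartheta$ finely into finitely many cells and send widely spaced values. Put $a=\sqrt{8\beta}$.

Take $D=1$, $x^1=(\xi,\mu)$ and $x^2=(\eta,\nu)$, with $\xi,\eta,u^2\in\mathbb R^2$ and $\mu,\nu,u^1\in\mathbb R$:

$$\begin{aligned}\xi_{t+1}&=a\xi_t+\eta_t+w^\xi_t,&\qquad\eta_{t+1}&=u^2_t+w^\eta_t,\\ \mu_{t+1}&=u^1_t+w^\mu_t,&\nu_{t+1}&=\mu_t+w^\nu_t.\end{aligned}$$

The stage cost is $|\xi_t|^2+|u_t|^2$. Player 1 sees the unstable state $\xi$, only player 2 can steer it, and $\mu,\nu$ form a scalar channel from player 1 to player 2.

This plant is controllable and detectable. Its centralized problem decouples, so that

$$z^1=u^1,\qquad z^2=u^2+K_1\xi+K_2\eta,\qquad\Psi=\operatorname{diag}(1,\psi I_2)$$

for scalars $K_1,K_2,\psi$. Since $A_K$ is stable and $a>1$, we have $K_1\ne0$. Let $\lambda=\psi K_1^2$.

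At each step, independently, the link is down ($d^1_t=d^2_t=\infty$) with probability $\epsilon$, and up ($d^1_t=d^2_t=0$) otherwise.

**One outage.** Fix a time at which the link is up, relabel it $0$, and condition on $\mathcal F_0$. Let $r_k$ be the expectation of $z_k^\top\Psi z_k$ when the link is down at times $1,\dots,k$. The expected contribution to the cost until the link is next up is $\sum_k\epsilon^kr_k$. Such cycles start at rate $1-\epsilon$.

Let $\zeta_0=0$ and $\zeta_{k+1}=a\zeta_k+w^\xi_k$. Then $\zeta_k\sim\mathcal N(0,\sigma_k^2I_2)$ with $\sigma_{k+1}^2=a^2\sigma_k^2+1$. Player 2 knows $\xi_k-\zeta_k$, so choosing $u^2_k$ amounts to choosing a function $\hat\zeta_k$ of $\mathcal I^2_k$, with $z^2_k=K_1(\zeta_k-\hat\zeta_k)$. Thus

$$r_k=p_k+\lambda\,\mathbb E|\zeta_k-\hat\zeta_k|^2,\qquad p_k:=\mathbb E(u^1_k)^2.$$

The *silent* policy $u^1=0$, $\hat\zeta=0$ has $r_k=2\lambda\sigma_k^2$. The *saving* of a policy is the amount by which it lowers $\sum_k\epsilon^kr_k$ below the silent value.

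Put $b_k=\lambda\epsilon^2\sigma_{k+2}^2$, so that $a^2\le b_{k+1}/b_k\le a^2+1$. For a large integer $m$, let $\epsilon=\epsilon_m$ solve $b_m=\beta$. Then $\epsilon_m$ is of order $a^{-m}$, and we may assume $\epsilon(a^2+1)\le1/16$.

**Linear policies.** Since $\mathcal I^2_1$ is independent of $\zeta_1$, the saving is at most

$$\sum_{k\geq0}\epsilon^k(b_k\phi_k-p_k),\qquad\phi_k:=\sigma_{k+2}^{-2}\,\big\|\mathbb E[\zeta_{k+2}\mid\mathcal I^2_{k+2}]\big\|_2^2\le2.$$

The information $\mathcal I^2_{k+2}$ is a function of $Y_k=(w^\eta,w^\nu,\mu_{1:k+1})$, and $\mu_{r+1}$ is $w^\mu_r$ shifted by $u^1_r$. Apply Lemma 4.5 with $\Lambda w=\zeta_l$ and $v=\mathbb E[\zeta_l\mid Y_k]$. This gives, for any $l$,

$$\big\|\mathbb E[\zeta_l\mid Y_k]\big\|_2^2\le4\sigma_l^2\sum_{r\le k}p_r. \tag{12}$$

In particular, $\phi_k\le4\sum_{r\le k}p_r$.

Under a linear policy all variables are jointly Gaussian, and $Y_m$ adds one scalar to $Y_{m-1}$. This lowers the conditional covariance of $\zeta_{m+2}$ by a matrix of rank at most one, dominated by $\sigma_{m+2}^2I_2$. With (12) we obtain

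$$\phi_m\le1+4\sum_{r<m}p_r.$$

The saving of a linear policy is therefore at most

$$\beta\epsilon^m+\sum_{r<m}\epsilon^rp_r\Big(4\sum_{k=r}^m\epsilon^{k-r}b_k-1\Big)+2\sum_{k>m}\epsilon^kb_k.$$

For $r<m$, the inner sum is at most $2b_r\le2\beta/a^2=1/4$, so the middle term is nonpositive. The last term is at most $4(a^2+1)\beta\epsilon^{m+1}\le\beta\epsilon^m/4$. Linear policies thus save at most $\frac54\beta\epsilon^m$ per cycle.

The same bound holds when the cycle is truncated after any number of steps beyond $m+2$. It passes to the average cost by letting first the horizon and then the truncation tend to infinity.

**A nonlinear policy.** Under the silent policy, $(\xi-\zeta,\eta)$ follows stable dynamics driven by $w^\eta$. After centering, $\xi_m$ is therefore $\zeta_m$ plus an independent isotropic Gaussian vector of bounded variance. Let $\vartheta$ be $\xi_m$ centered and scaled to be standard, which player 1 can compute. Then $\|\vartheta-\zeta_{m+2}/\sigma_{m+2}\|_2\to0$ as $m\to\infty$.

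Follow the silent policy, except that

$$u^1_m=f(\vartheta),\qquad\hat\zeta_{m+2}=\sigma_{m+2}\,g(\nu_{m+2}).$$

Here $\nu_{m+2}=f(\vartheta)+w^\mu_m+w^\nu_{m+1}$. For large $m$ we get $\mathbb E|\zeta_{m+2}-\hat\zeta_{m+2}|^2\le\sigma_{m+2}^2/4$. The saving is then at least $\epsilon^m(\frac74\beta-\frac14\beta)=\frac32\beta\epsilon^m$.

**The gap.** By Lemma 3.2,

$$J^{\rm lin}-J^\star\ge\tfrac14(1-\epsilon_m)\,\beta\,\epsilon_m^{\,m}.$$

Given any small $\epsilon$, use the largest $\epsilon_m\le\epsilon$. The resulting process is $\epsilon$-late, and both $m$ and $\log(1/\epsilon_m)$ are $O(\log(1/\epsilon))$. This proves (iii). ∎

To justify Remark 3.3, fix a large $m$. Let the link fail with probability $\pi\le\epsilon_m$ when it is up, and stay down with probability $\epsilon_m$. A cycle now costs at least $(\pi/\epsilon_m)\sum_k\epsilon_m^kr_k$, with equality for the nonlinear policy above. Cycles start at rate at least $1-\epsilon_m$. The gap is therefore at least a constant times $\pi$, whereas the frequency of late times is at most $2\pi$.

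## 5. Conclusion

With nonsingular noise and acknowledged delays, packets that are rarely and unpredictably slower than the plant leave linear control optimal to every order in the probability of lateness. Exact optimality can still fail on the infinite horizon at arbitrarily small probabilities. For bounded skew, we determined the worst-case gap up to the constant in the exponent.

Three questions remain open.

- For unbounded skew, which includes independent losses in the two directions, we do not know whether the exponent $3/2$ can be raised to $2$.
- Our linear policies come from finite-dimensional minimizations over delay histories. We have not given an efficient way to compute them.
- The proof uses acknowledgments throughout, and the size of the gap without them is unknown to us.

## Appendix A. Proofs

**Proof of Lemma 3.1.** The states $x_{0:s}$ determine $u_{0:s}$, and hence $w_{0:s-1}$ through (1). Conversely, $w_{0:s-1}$ determines $x_{0:s}$. This proves the first statement.

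For $r<t$, the input $u^i_r$ is a function of $(x^i_{0:r},x^j_{0:s})$, because $r-e^j_r\le s$. If $e^j_t\le D$, then also $r-D+1\le s$. Given $w_{0:s-1}$, equation (1) then determines $x^i_{0:t}$ from $w^i_{0:t-1}$ recursively, and conversely. All these maps are linear for a linear policy. ∎

**Proof of Lemma 3.2.** The inequality "$\le$" follows from (3) and $P\succeq0$. For the converse, assume $J(\gamma)<\infty$. By detectability, choose $H$ such that $A+HQ^{1/2}$ is stable. Writing

$$x_{t+1}=(A+HQ^{1/2})x_t-HQ^{1/2}x_t+Bu_t+Fw_t$$

shows that $\sum_{t\le T}\mathbb E|x_t|^2=O(T)$. Each interval $[T,T+\sqrt T]$ thus contains a $T'$ with $\mathbb E|x_{T'}|^2=O(\sqrt T)$. Apply (3) at $T'$ and use $V_T\le V_{T'}$. ∎

**Proof of Lemma 4.1.** We show by induction on $t$ that $u^i_t$ is a linear function of $\mathcal I^i_t$. The induction hypothesis makes Lemma 3.1 available at time $t$, with $s=t-e^j_t\ge c_t$.

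Case (a) follows from the second part of that lemma. In case (b), $u_t$ is a linear function of $w_{0:c_t-1}$, and the first part applies.

In case (c), the input $u^i_t$ of the other policy is a linear function of $w_{0:s-1}$ and of its own trajectory $x^i_{0:t}$. Up to time $t$, the states and inputs of the two families differ by linear functions of $w_{0:c_t-1}$. The new input is therefore a linear function of $w_{0:s-1}$ and the new trajectory $x^i_{0:t}$, and the first part applies again. ∎

**Proof of Lemma 4.2.** Let $\tau<\tau'$ be consecutive drop times, with $\tau'$ not initial. Then $\tau'$ is late, and some dropped column $k<\tau$ is live throughout $[\tau,\tau']$. If $\tau'>\tau+D$, then $\bar e_{\tau+D}\ge\tau+D-k>D$. The cascade rule would then fire at $\tau+D$, a contradiction.

A column dropped at time $t$ has $Z_{r,k}=-KA^{r-t}X_{t,k}$ while it is live, and $Z_{r,k}=0$ afterwards. If it is live at some $r\ge t+D$, then all of $t+D,\dots,r$ are late. Given $\mathcal D_t$, this has probability at most $\epsilon^{r-t-D+1}$. Summing over $r$ gives the bound. ∎

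**Proof of Lemma 4.3.** On each history, the map from the noise to the trajectory $(x^1,x^2)$ is block lower triangular with identity diagonal. The gains that express $u$ in terms of this trajectory are thus continuous functions of the $Z_{t,k}$. The information constraints require some of these gains to vanish, which is a closed condition. Since $V_T$ is a positive definite quadratic form in finitely many coefficients $Z_{t,k}$, a minimizer exists. It is clean, because cleaning would otherwise lower its cost.

Let $\Sigma_t=\sum_{k\text{ live}}|X_{t,k}|^2$. Let $S$ be the maximum of $\Sigma_t$ over all histories and all $t<T$, and put $b=1+\epsilon S$.

Fix a history at time $t$ and a set $\mathcal K$ of live columns, which must contain all live columns if $t$ is late. Drop $\mathcal K$ on this history and apply the cascade rule. The result is a linear policy, by Lemma 4.1(a) at on-time steps and by (b) or (c) at late ones.

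By Lemma 4.2, the conditional expected number of later drop times is at most $\sum_{n\geq1}(D\epsilon)^n\le2D\epsilon$, and each costs at most $CS$. Columns are unchanged until they are dropped. Optimality of $\gamma^*$ therefore gives

$$\sum_{k\in\mathcal K}|Z_{t,k}|^2\le C\sum_{k\in\mathcal K}|X_{t,k}|^2+C\epsilon S. \tag{13}$$

Since $X_{t+1,k}=A_KX_{t,k}+BZ_{t,k}$, it follows that

$$\Sigma_{t+1}\le C(\Sigma_t+b)\quad\text{for every }t,$$

$$|X_{t+1,k}|^2\le C(|X_{t,k}|^2+b)\quad\text{if $t$ is on time and $k$ is live.}$$

At a calm time there are at most $D$ live columns. Each started from $X_{k+1,k}=F$ and has passed through fewer than $D$ steps, all on time. The second inequality gives $\Sigma_t\le Cb$ at such a time.

Every time comes fewer than $L$ steps after a calm one, so the first inequality gives $S\le C^L(1+\epsilon S)$. If $C_0$ is large, then $\epsilon C^L\le1/2$ and $S\le2C^L$. The bounds on $Z$ and $U$ follow from (13). ∎

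**Proof of Lemma 4.4.** If $t$ is on time, the second part of Lemma 3.1 gives the claim with $h=0$. Suppose that $t$ is late. All sequences below stop at time $t$.

*Construction of the shift.* Split the difference of the trajectories as

$$x_r-x^*_r(w)=\sum_{q<r}A_K^{r-1-q}B\Delta_q=\rho_r+\delta_r,$$

where $\rho$ collects the terms with $q<s$ and $\delta$ the others. Then $\rho$ is a function of $w_{0:s-1}$, and $\delta_r=0$ for $r\le s$.

Let $s'=\max\{s,t-e^i_t\}$, so that $s'-s\le\kappa$. Up to time $t$, player $j$ has received no state $x^i_r$ with $r>s'$. Define $g_r=0$ outside $[s,s')$, and inside it

$$g_r=F^\top\Big(\delta_{r+1}-\sum_{k=s}^{r-1}X_{r+1,k}\,g_k\Big).$$

Put $\hat x=x^*(w+g)$ and $\theta=\delta-x^*(g)$. Then

$$x-\rho=\hat x+\theta,\qquad\theta^1_r=0\text{ and }\theta^2_r=0\quad\text{for }r\le s'.$$

Define the two components of the shift by

$$h^i_r=A_{ij}\theta^j_{r-D+1},\qquad h^j_r=g^j_r-A_{ji}\theta^i_{r-D+1}.$$

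Each $h_r$ is a linear function of $\Delta_{s:r}$, with coefficients that do not depend on $\gamma$. Only columns $k\geq s$ occur, and they are live. By Lemma 4.3, each of the at most $\kappa$ steps defining $g$ multiplies the coefficient bound by at most $C^L$, and forming $\theta$ costs one more such factor. The coefficients thus have norm at most $M$.

*Recovering the information.* Consider subsystem $j$ together with its controller under $\gamma^*$. Feed both an arbitrary sequence $\chi$ in place of $x^i$, and use noise $\omega^j$. The resulting trajectory of subsystem $j$ is $\Phi\chi+\Theta\omega^j$, with $\Phi$ and $\Theta$ linear and causal. For $r<t$, set

$$y_r(\omega)=\omega^i_r+A_{ij}(\Theta\omega^j)_{r-D+1}.$$

Equation (1), under $\gamma^*$ with noise $\omega$, reads

$$y_r(\omega)=x^{*i}_{r+1}-A_{ii}x^{*i}_r-B_iu^{*i}_r-A_{ij}(\Phi x^{*i})_{r-D+1}.$$

Hence $y(\omega)$ is a linear function of $\mathcal I^{*i}_t(\omega)$. So is $\omega_{0:s-1}$, by Lemma 3.1.

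Now take $\chi=x^i-\rho^i=\hat x^i+\theta^i$ and $\omega=w+h$. The sequence $\chi$ agrees with $\hat x^i$ at all times that controller $j$ reads directly. Moreover,

$$A_{ji}\chi_{r-D+1}+\omega^j_r=A_{ji}\hat x^i_{r-D+1}+w^j_r+g^j_r.$$

Subsystem $j$ and its controller therefore receive the same signals as along $\hat x$, and $\Phi\chi+\Theta\omega^j=\hat x^j$. It follows that

$$y_r(w+h)=w^i_r+A_{ij}\big(x^j-\rho^j-\Phi\chi\big)_{r-D+1}.$$

Substituting this into (1) under $\gamma$ gives

$$x^i_{r+1}=A_{ii}x^i_r+B_iu^i_r+y_r(w+h)+A_{ij}\big(\rho^j+\Phi(x^i-\rho^i)\big)_{r-D+1}.$$

Here $u^i_r$ is a function of $x^i_{0:r}$ and $w_{0:s-1}$. By induction on $r$, the trajectory $x^i_{0:t}$ is a function of $y(w+h)$ and of $w_{0:s-1}=(w+h)_{0:s-1}$. Both are functions of $\mathcal I^{*i}_t(w+h)$, and Lemma 3.1 completes the proof. ∎

**Proof of Lemma 4.5.** Let $\tilde w=w+h$. Given $\tilde w_{0:r-1}$, the law of $\tilde w_r$ is a mixture of the laws $\mathcal N(h_r,I)$. By convexity and the chain rule, the relative entropy of the law of $\tilde w$ with respect to that of $w$ is at most $\frac12\|h\|_2^2$.

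Write $v=\varphi(\Pi\tilde w)$, and for real $\lambda$ let

$$\Xi(\omega)=\lambda\,\varphi(\Pi\omega)^\top\Lambda\omega-\tfrac{\lambda^2}2\,|\Lambda^\top\varphi(\Pi\omega)|^2.$$

The vectors $\Lambda w$ and $\Pi w$ are independent, so $\mathbb E\,e^{\Xi(w)}=1$. Also, $\Xi(\tilde w)$ is integrable. The Donsker–Varadhan inequality bounds $\mathbb E\,\Xi(\tilde w)$ by the relative entropy plus $\log\mathbb E\,e^{\Xi(w)}$. Therefore

$$\lambda\,\mathbb E\,v^\top\Lambda\tilde w\le\tfrac{\lambda^2}2\|\Lambda\|^2\|v\|_2^2+\tfrac12\|h\|_2^2.$$

Optimizing over $\lambda$ gives $|\mathbb E\,v^\top\Lambda\tilde w|\le\|\Lambda\|\|h\|_2\|v\|_2$. The Cauchy–Schwarz inequality gives the same bound for $|\mathbb E\,v^\top\Lambda h|$, and the claim follows from $w=\tilde w-h$. ∎
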